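# A quasianalytic threshold for two-function minimax theorems under η-connectedness in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\le g$ be functions on $X\times Y$, where $X$ is compact and the points of $Y$ are joined by a continuous family of paths $\eta$. Suppose that both functions are upper semicontinuous on $X$, that finite intersections of upper level sets of $g$ are connected, and that $f$ is lower semicontinuous along the paths. It is known that $\inf\sup f\le\sup\inf g$ if $g(x,\eta(y_0,y_1,t))\le\max\{g(x,y_0),f(x,y_1)\}$. We ask when this mixed condition can be weakened to quasiconvexity of $g$ along $\eta$. In finite dimensions, this is possible for all $\eta$ in a Denjoy–Carleman class with logarithmically convex weights if and only if the class is quasianalytic. In particular, it is possible for real analytic $\eta$ and impossible for a certain $C^\infty$ map $\eta$ on the three-dimensional cube. We also give counterexamples under pointwise $\eta$-connectedness, and with a polynomial $\eta$ in infinite dimensions.

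## 1 Introduction and preliminaries

Since the work of Wu [21], the convexity in Sion's minimax theorem [18] has been replaced by connectedness in many ways; see Terkelsen [19], Geraghty and Lin [5], Kindler and Trost [10], and König [11]. Greco and Horvath [7] weakened the topological assumptions. Versions with two functions are due to Cheng and Lin [2], Kindler [9] and Naselli [15], among others. Our starting point is the two-function theorem of [1].

We call a nonempty topological space $Y$ *$\eta$-connected* if it carries a continuous map $\eta:Y\times Y\times[0,1]\to Y$ with $\eta(y_0,y_1,0)=y_0$ and $\eta(y_0,y_1,1)=y_1$. Let $X$ be a nonempty compact space and let $f,g:X\times Y\to\mathbb R$. Theorem 2.3 of [1] gives
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)\tag{1}$$
under the following conditions:

(0) $f\le g$;

(i) $f$ and $g$ are upper semicontinuous in $x$;

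(ii) $g(x,\eta(y_0,y_1,t))\le\max\{g(x,y_0),f(x,y_1)\}$ for all $x,y_0,y_1,t$;

(iii) $f$ is *lower semicontinuous on $\eta$*, that is, all the functions $t\mapsto f(x,\eta(y_0,y_1,t))$ are lower semicontinuous;

(iv) every set $\bigcap_{i=1}^n\{x\in X;\ g(x,y_i)\ge\lambda\}$ is connected or empty.

Condition (ii) is more restrictive than it looks. Taking $t=1$ and the infimum over $y_0$, and using (0), we find
$$g(x,y)=\max\Big\{f(x,y),\ \inf_{y'\in Y}g(x,y')\Big\}.$$
Hence $g$ is itself lower semicontinuous on $\eta$, and the theorem follows from its case $f=g$. To obtain a statement which really involves two functions, one would replace (ii) by the weaker condition

(ii′) $g(x,\eta(y_0,y_1,t))\le\max\{g(x,y_0),g(x,y_1)\}$ for all $x,y_0,y_1,t$.

We say that $\eta$ has the *minimax property* if (0), (i), (ii′), (iii), (iv) imply (1), for all $X,f,g$. There is good reason to expect this property. For compact convex sets, with $g$ quasiconcave–quasiconvex and $f$ lower semicontinuous on $Y$, the inequality follows from fixed point theory; see Granas and Liu [6].

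It turns out that the answer depends on the regularity of $\eta$. Our main result, Theorem 3.5, states that in finite dimensions all maps $\eta$ of a Denjoy–Carleman class, as defined below, have the minimax property exactly when the class is quasianalytic. The threshold is the same if the paths are required to be reversible, and constant when their ends coincide. In the counterexamples $X$ is a triangle and $f,g$ are affine in $x$. We know of no earlier result which relates a minimax inequality to the differentiability class of the connecting paths.

A *weight sequence* is a nondecreasing, logarithmically convex sequence $M=(M_k)_{k\ge0}$ with $M_0=1$. The *Denjoy–Carleman class* $\mathcal E(M)$ consists of the smooth functions $h$ on open subsets of Euclidean spaces which locally satisfy bounds
$$|\partial^\alpha h|\le A^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$
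It is closed under sums, products and composition. By the Denjoy–Carleman theorem, it is *quasianalytic* (a germ is determined by its Taylor series) if and only if
$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty.\tag{2}$$
See [20] for these facts. For example, $M_k=1$ gives the real analytic functions. For $a>0$, the sequence $M_k=(\log(k+e))^{ak}$ satisfies (2) exactly when $a\le1$.

Let $\mathcal R$ be an o-minimal expansion of the real field [3]. Call a smooth map on an open set *$\mathcal R$-tame* if its restriction to every compact box in its domain is definable in $\mathcal R$, with parameters. Compositions and partial derivatives of such maps are again $\mathcal R$-tame. When $Y\subset\mathbb R^d$, we say that $\eta$ is of class $\mathcal E(M)$, or is $\mathcal R$-tame, if it has an extension of that kind to an open subset of $\mathbb R^{2d+1}$. Balls are taken in the maximum norm, and $B_\rho=B(0,\rho)$.

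We use the following known facts.

**(F1)** (Rolin, Speissegger and Wilkie [17].) If (2) holds, there is a polynomially bounded o-minimal structure $\mathcal R$ for which every function in $\mathcal E(M)$ is $\mathcal R$-tame.

**(F2)** (Miller [14].) If $\mathcal R$ is polynomially bounded, an $\mathcal R$-tame function on an open interval which vanishes to infinite order at a point is identically zero. Thus a nonzero one has finitely many zeros in each compact subinterval.

**(F3)** ([3, Chapters 3, 6, 7].) A definable set has finitely many connected components. Any two points of a component are joined in it by a continuous path which is $C^1$ outside a finite set. We call such paths *piecewise $C^1$*.

**(F4)** Suppose that (2) fails, and put $\|h\|=\sup_{\alpha,z}|\partial^\alpha h(z)|/(|\alpha|!M_{|\alpha|})$. Then every open subset of $\mathbb R^n$ has the form $\{h>0\}$ with $h\ge0$ and $\|h\|\le1$. Moreover, $\mathcal E(M)$ contains a *smooth step*: a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

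We recall the argument for (F4). For any nonincreasing summable positive sequence $(a_k)$, Theorem 1.3.5 of [8] gives a smooth $h\ge0$ of integral one, supported in $[0,\sum a_k]$, with $|h^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_k=2M_{k-1}/(kM_k)$ for $k\ge K$ and $a_k=a_K$ for $k<K$. Then $\|h\|<\infty$, and the support is arbitrarily short when $K$ is large. A primitive gives $\psi$. Since $M_jM_k\le M_{j+k}$, the norm is submultiplicative for functions of separate variables. So any open set is covered by countably many sets $\{h_i>0\}$ contained in it, with $h_i\ge0$ and $\|h_i\|\le2^{-i}$, and we take $\sum_{i\ge1} h_i$.

## 2 Minimax theorems under tame η-connectedness

Let $Y$ be $\eta$-connected. A set $C\subset Y$ is *$\eta$-convex* if $\eta(C\times C\times[0,1])\subset C$. Under (ii′), every set
$$C_\lambda(x)=\{y\in Y;\ g(x,y)<\lambda\}$$
is $\eta$-convex. We begin with an alternative which needs no semicontinuity in $y$.

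**Lemma 2.1.** *Let $X$ be a nonempty compact space and let $Y$ be $\eta$-connected. Let $g$ be upper semicontinuous in $x$ and satisfy* (ii′) *and* (iv). *Then for each $\lambda\in\mathbb R$ one of the following holds:*

(a) *some $x_0\in X$ satisfies $g(x_0,y)\ge\lambda$ for all $y\in Y$;*

(b) *some $y^*\in Y$ lies in the closure of $C_\lambda(x)$ for all $x\in X$.*

**Proof.** For $S\subset Y$, consider the closed set
$$U(S)=\{x\in X;\ g(x,y)\ge\lambda\text{ for all }y\in S\}.$$
Suppose that (a) fails. By compactness, $U(\{y_0,\dots,y_n\})=\emptyset$ for some $y_0,\dots,y_n$. Define continuous maps $\sigma_k:[0,1]^k\to Y$ by
$$\sigma_0=y_0,\qquad\sigma_k(\tau,t)=\eta(\sigma_{k-1}(\tau),y_k,t).$$
Put $H_k=U(\{y_{k+1},\dots,y_n\})$, so that $H_n=X$.

Fix an integer $N\ge1$. We construct nonempty finite sets $T_k\subset[0,1]^k$ of diameter at most $1/N$ with
$$H_k\cap U(\sigma_k(T_k))=\emptyset.\tag{3}$$
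For $k=0$, take the one-point set $[0,1]^0$. Given $T_{k-1}$, put
$$Z_t=H_k\cap U(\sigma_k(T_{k-1}\times\{t\})),\qquad t\in[0,1].$$
The closed sets $Z_0=H_k\cap U(\sigma_{k-1}(T_{k-1}))$ and $Z_1=H_{k-1}$ are disjoint by the induction hypothesis.

If $x\in H_k\setminus(Z_0\cup Z_1)$, then $C_\lambda(x)$ contains $y_k$ and some $\sigma_{k-1}(\tau)$ with $\tau\in T_{k-1}$. By (ii′) it contains $\sigma_k(\tau,t)$, so $x\notin Z_t$. Thus $Z_t\subset Z_0\cup Z_1$, and (iv) gives $Z_t\subset Z_0$ or $Z_t\subset Z_1$.

Let $i$ be the largest integer in $\{0,\dots,N-1\}$ with $Z_{i/N}\subset Z_0$. Then $Z_{(i+1)/N}\subset Z_1$, so these two sets are disjoint. Hence $T_k=T_{k-1}\times\{i/N,(i+1)/N\}$ satisfies (3).

For $k=n$, (3) says that $\sigma_n(T_n)$ meets every $C_\lambda(x)$. Along a sequence of values $N\to\infty$, the sets $T_n$ converge to a single point $\tau^*\in[0,1]^n$. Then (b) holds with $y^*=\sigma_n(\tau^*)$. □

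**Remark 2.2.** The separation of $Z_t$ is the usual step in topological minimax theorems [1, 5, 11]. Without semicontinuity it does not allow two strategies to be replaced by one. We therefore keep the points on both sides of the jump and move them together.

**Theorem 2.3.** *Let $X$ be a nonempty compact space and let $Y$ be $\eta$-connected. If $f,g$ satisfy* (0), (i), (ii′), (iv), *and each $f(x,\cdot)$ is lower semicontinuous on $Y$, then* (1) *holds.*

**Proof.** If $\lambda>\sup_x\inf_yg$, then (b) of Lemma 2.1 holds. The closed set $\{y;\ f(x,y)\le\lambda\}$ contains $C_\lambda(x)$, and hence $y^*$. Therefore $\sup_xf(x,y^*)\le\lambda$. □

To use only (iii), we must approach $y^*$ from $C_\lambda(x)$ along one of the paths $\eta$. For straight segments this is the line segment principle [16, Theorem 6.1]. We extend that principle to tame $\eta$ with the help of a form of the constant rank theorem.

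**Lemma 2.4.** *Let $\Psi:B(z_0,\rho)\times B_\rho\to\mathbb R^d$ be a $C^1$ map of $(z,\xi)\in\mathbb R^m\times\mathbb R^r$, with $\partial_\xi\Psi(z_0,0)$ injective. There is $\delta\in(0,\rho)$ with the following property. Let $z(s)$, $0\le s\le1$, be a piecewise $C^1$ path in $B(z_0,\delta)$. Suppose that $(s,\xi)\mapsto\Psi(z(s),\xi)$ has rank at most $r$ for all $\xi\in B_\rho$ and all but finitely many $s$. Then*
$$\Psi(z(0),B_\delta)\subset\Psi(z(1),B_\rho).$$

**Proof.** Choose a linear map $\pi:\mathbb R^d\to\mathbb R^r$ such that $\pi\partial_\xi\Psi(z_0,0)$ is invertible. Then $(z,\xi)\mapsto(z,\pi\Psi(z,\xi))$ maps a neighborhood of $(z_0,0)$ diffeomorphically onto a product of balls. Write its inverse as $(z,c)\mapsto(z,\xi(z,c))$. Choose $\delta$ so that the neighborhood contains $B(z_0,\delta)\times B_\delta$.

Given $\xi_0\in B_\delta$, put
$$c=\pi\Psi(z(0),\xi_0),\qquad\kappa(s)=\Psi\big(z(s),\xi(z(s),c)\big).$$
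Then $\pi\kappa\equiv c$. By the rank assumption, for all but finitely many $s$ the vector $\kappa'(s)$ lies in the range of $\partial_\xi\Psi$, on which $\pi$ is injective. Thus $\kappa'(s)=0$, and $\Psi(z(0),\xi_0)=\kappa(0)=\kappa(1)$. □

In the next lemma $C$ is not assumed to be definable, or even measurable. The initial choice of a map of maximal rank is borrowed from accessibility arguments in control theory [12].

**Lemma 2.5.** *Let $Y\subset\mathbb R^d$ be $\eta$-connected, where $\eta$ is $\mathcal R$-tame and $\mathcal R$ is polynomially bounded. Every nonempty $\eta$-convex set $C\subset Y$ contains a point $q$ such that, for each $p\in Y\cap\overline C$,*
$$\eta(p,q,t)\in C\quad\text{for all but finitely many }t\in[0,1].$$

**Proof.** Let $r$ be the greatest rank attained by an $\mathcal R$-tame map with values in $C$. If $r=0$, the paths joining points of $C$ are constant, so $C$ is a point and the result is clear.

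Let $r\ge1$. Restricting a map of rank $r$ to an affine slice, we obtain an $\mathcal R$-tame embedding $\varphi$ of a ball about $0\in\mathbb R^r$ into $C$. Put $q=\varphi(0)$ and fix $p\in Y\cap\overline C$. For some $\rho\in(0,1)$, the map
$$\Psi(a,t,\xi)=\eta(a,\varphi(\xi),t)$$
is defined and $\mathcal R$-tame on $B(p,2\rho)\times(-2\rho,1+2\rho)\times B_{2\rho}$. The set $\Sigma=\varphi(\overline{B_\rho})$ is compact and definable, and lies in an $r$-dimensional submanifold. Notice that
$$\Psi(a,1,\xi)=\varphi(\xi)\quad\text{when }a\in Y.\tag{4}$$
We proceed in three steps.

($\alpha$) *There is $\delta\in(0,\rho)$ such that the definable set*
$$Z=\{a\in B(p,\delta);\ \Psi(a,t,\xi)\in\Sigma\text{ for all }t\in(1-\delta,1),\ \xi\in B_\delta\}$$
*contains $C\cap B(p,\delta)$ and $p$.*

By (4), $\partial_\xi\Psi(p,1,0)$ is injective. Take $\delta$ from Lemma 2.4 with $z=(a,t)$ and $z_0=(p,1)$. If $a\in C\cap B(p,\delta)$, then $\Psi(a,\cdot,\cdot)$ maps $(0,1)\times B_\rho$ into $C$, so its rank is at most $r$. For $t\in(1-\delta,1)$, apply Lemma 2.4 to the segment from $(a,t)$ to $(a,1)$. With (4), this gives $\Psi(a,t,B_\delta)\subset\Sigma$. Hence $a\in Z$. Since $Z$ is closed in $B(p,\delta)$, also $p\in Z$.

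($\beta$) *Let $a(s)$ be a piecewise $C^1$ path in $Z$ and let $t\in[0,1]$. Then $(s,\xi)\mapsto\Psi(a(s),t,\xi)$ has rank at most $r$ for $\xi\in B_\delta$, wherever $a$ is $C^1$.*

For $t\in(1-\delta,1)$ this holds because the map takes values in $\Sigma$. Now fix $s$ and $\xi$. Each minor of order $r+1$ of the matrix
$$\big(\partial_a\Psi(a(s),t,\xi)\,a'(s),\ \ \partial_\xi\Psi(a(s),t,\xi)\big)$$
is an $\mathcal R$-tame function of $t$ which vanishes on $(1-\delta,1)$. By (F2), it vanishes identically.

($\gamma$) *If $t\in[0,1]$ and $\partial_\xi\Psi(p,t,0)$ is injective, then $\eta(p,q,t)\in C$.*

Apply Lemma 2.4 to $\Psi(\cdot,t,\cdot)$ on $B(p,\delta)\times B_\delta$, and let $\delta'$ be the resulting radius. By (F3), the component of $p$ in $Z\cap B(p,\delta')$ is relatively open. By ($\alpha$) it therefore contains a point $a\in C$, and by (F3) it contains a piecewise $C^1$ path from $p$ to $a$. From ($\beta$) and Lemma 2.4 we obtain
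$$\eta(p,q,t)=\Psi(p,t,0)\in\Psi(a,t,B_\delta)\subset C.$$

Finally, by (4), some minor of order $r$ of $\partial_\xi\Psi(p,t,0)$ is nonzero at $t=1$. By (F2) it has finitely many zeros in $[0,1]$, and ($\gamma$) applies to every other $t$. □

**Theorem 2.6.** *Let $Y\subset\mathbb R^d$ be $\eta$-connected. If $\eta$ is $\mathcal R$-tame for a polynomially bounded o-minimal structure $\mathcal R$, then $\eta$ has the minimax property. In particular, this holds if $\eta$ is real analytic, or of class $\mathcal E(M)$ for a weight sequence satisfying* (2).

**Proof.** Let $\lambda>\sup_x\inf_yg$, and take $y^*$ from Lemma 2.1(b). Fix $x\in X$. Lemma 2.5, applied to $C_\lambda(x)$, gives a point $q$ and a sequence $t_n\downarrow0$ such that
$$f(x,\eta(y^*,q,t_n))\le g(x,\eta(y^*,q,t_n))<\lambda.$$
By (iii), $f(x,y^*)\le\lambda$. Since $y^*$ does not depend on $x$, (1) follows. The last assertion follows from (F1). □

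## 3 Counterexamples under smooth η-connectedness

All our examples come from a partition of $Y$ into three classes. In the following lemma the paths need not depend continuously on their ends.

**Lemma 3.1.** *Let $Y$ be the disjoint union of nonempty sets $Y_1,Y_2,Y_3$, and let $f_1,f_2,f_3:Y\to[0,1]$. Suppose that:*

(A) *each point $\eta(y_0,y_1,t)$ lies in the class of $y_0$ or in the class of $y_1$;*

(B) *each $f_i$ is lower semicontinuous on $\eta$ and vanishes on $Y_i$, and $\max_if_i\equiv1$.*

*Let $X=\Delta=\{x\in[0,1]^3;\ x_1+x_2+x_3=1\}$, and put*
$$f(x,y)=\sum_{i=1}^3x_if_i(y),\qquad g(x,y)=1-x_i\quad(y\in Y_i).$$
*Then* (0), (i), (ii′), (iii), (iv) *hold, but*
$$\inf_y\sup_xf=1>\tfrac23=\sup_x\inf_yg.$$

**Proof.** For $y\in Y_i$ we have $f(x,y)\le\sum_{j\ne i}x_j=g(x,y)$. Both functions are affine in $x$, which gives (i) and (iv). Conditions (ii′) and (iii) follow from (A) and (B). Finally, $\sup_xf=\max_if_i=1$ and $\inf_yg=1-\max_ix_i$. □

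In the next two examples a point of $Y$ is written $(u,v,w)$ with $u,v\in[0,1]$, and the classes are
$$Y_1=\{u=v=0\},\qquad Y_2=\{u>0,\ v=0\},\qquad Y_3=\{v>0\}.\tag{5}$$
The idea is to let a path leave $\{v=0\}$ only at certain values of $w$, and leave $\{u=0\}$ only at others.

**Example 3.2.** Let $Y=[0,1]^3$ and let $\psi$ be a smooth step. For $y_i=(u_i,v_i,w_i)$, put $\bar v=(v_0+v_1)/2$ and
$$\begin{aligned}
P_0&=(u_0,v_0,w_0),&P_1&=(u_0,v_0,0),&P_2&=(u_0,\bar v,0),&P_3&=(u_0,\bar v,1),\\
P_4&=(u_1,\bar v,1),&P_5&=(u_1,\bar v,0),&P_6&=(u_1,v_1,0),&P_7&=(u_1,v_1,w_1).
\end{aligned}$$
Define
$$\eta(y_0,y_1,t)=P_0+\sum_{k=1}^7\psi(7t-k+1)(P_k-P_{k-1}).$$
*This smooth map, which is affine in $(y_0,y_1)$, does not have the minimax property. The function $f$ may even be taken $C^\infty$ along every path.*

**Proof.** The path traverses the polygon $P_0P_1\cdots P_7$. We first check (A) for the classes (5).

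If $v_0=v_1=0$, then $v\equiv0$ and $u$ stays between $u_0$ and $u_1$, so (A) holds. Otherwise $\bar v>0$, and one end lies in $Y_3$. A point of the path with $v=0$ then has $(u,v)=(u_0,v_0)$ or $(u,v)=(u_1,v_1)$. So (A) holds again.

For (B), put
$$h_3=w\,\mathbf 1_{\{v=0\}},\qquad h_2=(1-w)\,\mathbf 1_{\{u=0\}},\qquad h_1=1-h_2-h_3.$$
These functions are nonnegative, their sum is one, and $h_i=0$ on $Y_i$. Hence $\max_ih_i\ge1/2$ everywhere.

Only one coordinate changes on each side of the polygon. Moreover, $v$ changes only while $w=0$, and $u$ changes only while $w=1$. Thus each $h_i$ is affine on each closed side, and
$$h_i(\eta(y_0,y_1,t))=h_i(P_0)+\sum_{k=1}^7\psi(7t-k+1)\big(h_i(P_k)-h_i(P_{k-1})\big).$$
This is smooth in $t$. The functions $f_i=\psi(2h_i)$ satisfy (B), and Lemma 3.1 applies. □

These paths make a long detour even when $y_0=y_1$. One might hope to recover the minimax property by requiring
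$$\eta(y,y,t)=y,\qquad\eta(y_0,y_1,t)=\eta(y_1,y_0,1-t).\tag{6}$$
We show that this does not help. The detours must now be arbitrarily short, so we need dense sets of permitted values of $w$ which are nevertheless closed along every path. They come from the next lemma, which is in the spirit of the constructions of sets with prescribed projections [4]. Write $W=[0,1]^2$.

**Lemma 3.3.** *Let $V_{-1},V_0,V_1,\dots$ be pairwise nonparallel nonzero vectors in $\mathbb R^2$, and let $L_1,L_2,\dots$ be positive numbers. There are pairwise disjoint compact sets $G_1,G_2,\dots\subset\mathbb R^2$ such that:*

(a) *$G_j$ meets the segment $w+[0,L_j]V_j$ for every $w\in W$;*

(b) *each line parallel to some $V_i$ meets only finitely many $G_j$.*

**Proof.** Let $\pi_i$ be a linear functional with kernel $\mathbb RV_i$. We construct $G_j$ inductively so that (a) holds, $\pi_i(G_j)$ contains no rational number for $i<j$, and $G_j$ misses the closed set
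$$N_j=\bigcup_{1\le l<j}\ \bigcup_{-1\le i<l}\pi_i^{-1}(\pi_i(G_l)).$$

Call an open set *blocking* if it meets $w+(0,L_j)V_j$ for every $w\in W$. By the induction hypothesis, $N_j$ is nowhere dense in every line parallel to $V_j$. Hence $O_0=\mathbb R^2\setminus N_j$ is blocking.

If $O$ is blocking and $\ell$ is a line not parallel to $V_j$, then $O\setminus\ell$ is blocking. The set of $w$ whose segment meets a given open ball is open. By compactness of $W$, some finite union of balls with closures in $O\setminus\ell$ is therefore blocking.

Enumerate the lines $\{\pi_i=c\}$, with $i<j$ and $c\in\mathbb Q$, as $\ell_1,\ell_2,\dots$. We obtain bounded blocking sets $O_n$ with $\overline{O_n}\subset O_{n-1}\setminus\ell_n$. Put $G_j=\bigcap_{n\ge1}\overline{O_n}$. It meets each closed segment in (a) by compactness, and this completes the induction.

Since $G_l\subset N_j$ for $l<j$, the sets are disjoint. For $i<l<j$ we have $\pi_i(G_l)\cap\pi_i(G_j)=\emptyset$. Thus a line parallel to $V_i$ meets at most one $G_j$ with $j>i$, which proves (b). □

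**Example 3.4.** *If the weight sequence $M$ does not satisfy* (2), *then $Y=[0,1]^4$ carries a map $\eta$ of class $\mathcal E(M)$ which satisfies* (6) *and does not have the minimax property.*

**Proof.** Write $y=(u,v,w)$ with $w\in W$, and $z=(y_0,y_1)\in\mathbb R^8$. Let $\psi\in\mathcal E(M)$ be a smooth step. We construct a path $\gamma(z,\cdot)$ from $y_0$ to the midpoint $(y_0+y_1)/2$, and then join two such paths.

($\alpha$) *The coordinate $w$.* For each integer $n\ge1$ and each corner $c$ of $W$, consider the sets
$$\begin{aligned}
K&=\{z\in Y^2;\ 2^{-n}\le v_1-v_0\le2^{1-n},\ |w_0-c|\le\tfrac12\},\\
O&=\{z\in\mathbb R^8;\ 2^{-n-1}<v_1-v_0<2^{2-n},\ |w_0-c|<\tfrac34\}.
\end{aligned}$$
Consider also the same sets with $u$ in place of $v$. Enumerate all these pairs as $(K_j,O_j)$, $j\ge1$, and let $J_v,J_u$ be the sets of indices of the two kinds. Each $z$ lies in finitely many $O_j$, and in none if $y_0=y_1$. The compact sets $K_j$, $j\in J_v$, cover $Y^2\cap\{v_1>v_0\}$, and similarly for $u$.

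Let $V_{-1},V_0$ be the coordinate vectors of $\mathbb R^2$. For $j\ge1$, choose $V_j$ with $0<|V_j|\le1/4$, pointing into $W$ from the corresponding corner, so that all the $V_i$ are pairwise nonparallel. Then $w_0+[0,1]V_j\subset W$ for $z\in O_j\cap Y^2$.

Choose disjoint nondegenerate closed intervals $I_j$, lying in $(0,\frac14)$ for $j\in J_v$ and in $(\frac14,\frac12)$ for $j\in J_u$. By (F4), there are nonnegative functions $\chi_j,\theta_j$ with
$$\{\chi_j>0\}=O_j,\quad\{\theta_j>0\}=\operatorname{int}I_j,\quad\|\chi_j\|\le1,\quad\|\theta_j\|\le2^{-j}.$$
Write $(w_1-w_0)/2=d_{-1}V_{-1}+d_0V_0$, and set
$$w(z,t)=w_0+\sum_{j\ge1}\chi_j(z)\theta_j(t)V_j+\psi(4t-2)d_{-1}V_{-1}+\psi(4t-3)d_0V_0.$$
The series converges in $\|\cdot\|$, so $w$ is of class $\mathcal E(M)$. For $z\in Y^2$, this path makes finitely many excursions from $w_0$ and then moves to $(w_0+w_1)/2$. It stays in $W$, and in a finite union of lines parallel to vectors $V_i$.

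Choose $0<m_j<\min_{K_j}\chi_j$, and apply Lemma 3.3 with $L_j=m_j\max\theta_j$. The sets
$$G^v=\bigcup_{j\in J_v}G_j,\qquad G^u=\bigcup_{j\in J_u}G_j$$
are disjoint. Each path $w(z,\cdot)$, $z\in Y^2$, meets only finitely many $G_j$. Hence
$$\{t;\ w(z,t)\in G^v\}\text{ and }\{t;\ w(z,t)\in G^u\}\text{ are closed.}\tag{7}$$

($\beta$) *The coordinates $u$ and $v$.* If $z\in Y^2$ and $\chi_j(z)>m_j$, the excursion during $I_j$ covers $w_0+[0,L_j]V_j$, and so meets $G_j$. Let $T_j(z)$ be the last time in $I_j$ at which $w(z,t)\in G_j$. Since $G_j$ is closed, $T_j$ is upper semicontinuous. Consequently
$$S^v=\bigcup_{j\in J_v}\{(z,t)\in Y^2\times\mathbb R;\ \chi_j(z)>m_j,\ t>T_j(z)\}$$
is open in $Y^2\times\mathbb R$. By (F4), there is $b:\mathbb R^9\to[0,\frac12]$ in $\mathcal E(M)$ which, on $Y^2\times\mathbb R$, is positive exactly on $S^v$. Put
$$v(z,t)=v_0+(v_1-v_0)\Big[\big(1-\psi(4t-3)\big)b(z,t)+\tfrac12\psi(4t-3)\Big].$$
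The bracket lies in $[0,\frac12]$. For $z\in Y^2$ there are three cases:

- If $v_0>0$, then $v(z,t)>0$ for all $t$.
- If $v_0=v_1=0$, then $v(z,t)=0$ for all $t$.
- If $v_0=0<v_1$, then $v(z,t)>0$ exactly for $t>T$, where $0<T<\frac14$ and $w(z,T)\in G^v$.

In the last case, $T$ is the least of the numbers $T_j(z)$, $j\in J_v$, which are defined. There are finitely many of them, and there is at least one because $z$ lies in some $K_j$, $j\in J_v$.

Define $u(z,t)$ in the same way from $J_u$. The same three cases hold for $u$, now with $\frac14<T<\frac12$ and $w(z,T)\in G^u$.

($\gamma$) *The map $\eta$.* For $z\in Y^2$, the path $\gamma(z,t)=(u(z,t),v(z,t),w(z,t))$ lies in $Y$. It starts at $y_0$ and equals $(y_0+y_1)/2$ for $t\ge1$. Set
$$\eta(y_0,y_1,t)=\gamma(y_0,y_1,2t)+\gamma(y_1,y_0,2-2t)-\frac{y_0+y_1}2.$$
This map is of class $\mathcal E(M)$. On $Y^2\times[0,1]$ it equals its first term for $t\le\frac12$ and its second term for $t\ge\frac12$. Hence it joins $y_0$ to $y_1$ in $Y$ and satisfies (6). It remains to verify (A) and (B) along the paths $\gamma$, for the classes (5).

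If $v_0>0$, the path $\gamma$ stays in $Y_3$. If $v_0=v_1=0$, then $v\equiv0$ and $u$ stays between $u_0$ and $u_1$. If $v_0=0<v_1$, then $\gamma$ lies in $Y_3$, the class of $y_1$, after a time $T<\frac14$. Up to and including that time we have $v=0$, and $u>0$ if and only if $u_0>0$, so $\gamma$ lies in the class of $y_0$. This proves (A).

Now put
$$A_1=Y_1,\qquad A_2=\{u>0\}\cup\{w\in G^u\},\qquad A_3=\{v>0\}\cup\{w\in G^v\}.$$
Then $Y_i\subset A_i$, and $A_1\cap A_2\cap A_3=\emptyset$ because $G^u\cap G^v=\emptyset$.

Each $A_i$ has a closed preimage under every path $\gamma(z,\cdot)$. This is clear for $A_1$. For $A_3$, the set $\{t\in[0,1];\ v(z,t)>0\}$ is empty, or $[0,1]$, or $(T,1]$ with $w(z,T)\in G^v$. Its union with the first set in (7) is therefore closed. The argument for $A_2$ is the same. Thus $f_i=1-\mathbf 1_{A_i}$ satisfy (B), and Lemma 3.1 applies. □

We can now establish the main result.

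**Theorem 3.5.** *For a weight sequence $M$, the following are equivalent:*

(a) *$\mathcal E(M)$ is quasianalytic, that is,* (2) *holds;*

(b) *for every $d$ and every $\eta$-connected set $Y\subset\mathbb R^d$ with $\eta$ of class $\mathcal E(M)$, the map $\eta$ has the minimax property;*

(c) *statement* (b) *holds for $Y=[0,1]^3$ and maps $\eta$ which are affine in $(y_0,y_1)$;*

(d) *statement* (b) *holds for $Y=[0,1]^4$ and maps $\eta$ which satisfy* (6).

**Proof.** By Theorem 2.6, (a) implies (b), and (b) clearly implies (c) and (d). Suppose that (a) fails. By (F4), we may take $\psi\in\mathcal E(M)$ in Example 3.2, so (c) fails. By Example 3.4, (d) fails. □

The same argument shows that polynomial boundedness is necessary in Theorem 2.6.

**Theorem 3.6.** *Let $\mathcal R$ be an o-minimal expansion of the real field. All $\mathcal R$-tame maps $\eta$ on subsets of Euclidean spaces have the minimax property if and only if $\mathcal R$ is polynomially bounded.*

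**Proof.** Sufficiency is Theorem 2.6. If $\mathcal R$ is not polynomially bounded, it defines the exponential function, by Miller's theorem [13]. Put $E(t)=e^{-1/t}$ for $t>0$ and $E(t)=0$ otherwise. Then $\psi(t)=E(t)/(E(t)+E(1-t))$ is a definable smooth step, and Example 3.2 applies. □

In [1, Theorem 2.5] the path may be chosen separately for each pair $y_0,y_1$, which is called *pointwise $\eta$-connectedness*. There (ii) cannot be replaced by (ii′), even if $f$ is continuous on $X\times Y$. So Theorem 2.3 has no pointwise version.

**Example 3.7.** Let $Y$ be the boundary $\partial\Delta$ of the triangle. Write its points as $a=(a_1,a_2,a_3)$, with indices modulo 3, and put
$$Y_i=\{a_i=0,\ a_{i+1}>0\},\qquad f_i(a)=\min\{1,2a_i\}.$$
The $Y_i$ are half-open sides which partition $Y$, and the union of any two is a half-open arc. Hence any $a,a'\in Y$ are joined by a continuous path $\Gamma(a,a',\cdot)$ satisfying (A). The $f_i$ are continuous and satisfy (B). By Lemma 3.1, (1) fails.

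Finally, finite dimension cannot be dropped from the analytic case of Theorem 2.6.

**Example 3.8.** Let $Y$ be the space of real polynomials in four noncommuting letters $A,B,C,D$, with the inner product for which the words are orthonormal. Left multiplication by a letter is an isometry, so
$$\eta(y_0,y_1,t)=(1-t)y_0+ty_1+t(1-t)\big((A+tB)y_0+(C+tD)y_1\big)$$
is a continuous polynomial map. We show that it does not have the minimax property.

Let $y=\eta(y_0,y_1,t)$ with $0<t<1$ and $(y_0,y_1)\ne(0,0)$. Let $m$ be the larger of the two degrees, and let $p_0,p_1$ be the parts of $y_0,y_1$ of degree $m$. Then $y$ has degree $m+1$, with leading part
$$t(1-t)(Ap_0+tBp_0+Cp_1+tDp_1).$$
This determines $t$. It also shows that $\eta(\cdot,\cdot,t)$ is an injective linear map. Thus $y$ has at most one representation of this kind, and constants have none.

Define $\theta:Y\to\partial\Delta$ by induction on the degree. If $y$ has such a representation, put
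$$\theta(y)=\Gamma(\theta(y_0),\theta(y_1),t),$$
with $\Gamma$ as in Example 3.7. Otherwise choose $\theta(y)$ arbitrarily, but so that the constants are mapped onto $\partial\Delta$. Then $\theta$ carries every path $\eta(y_0,y_1,\cdot)$, apart from the constant path at $0$, to the corresponding path $\Gamma$. The classes $\theta^{-1}(Y_i)$ and the functions $f_i\circ\theta$ therefore satisfy (A) and (B), and (1) fails.

**Remark 3.9.** We do not know whether the dimensions three and four in Theorem 3.5(c) and (d) are the least possible.
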